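# Blind Learning of Deterministic MDPs with Adversarial Rewards in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic Markov decision processes with adversarial rewards when the agent is *blind*: it does not know the transitions, never observes the state, cannot reset the system, and sees only its own rewards. We give a polynomial-time algorithm, *Sonar*, with regret $\mathrm{poly}(C,|\mathcal A|,\log T)\,T^{14/15}$ against the best deterministic policy that does see the state. Here $\mathcal A$ is the action set and $C$ is the cover time of uniformly random play. We assume only that the transition graph is strongly connected and aperiodic. A polynomial dependence on $C$ is unavoidable, and no bound of the form $T^{1-c}$ is possible with stochastic transitions.

## 1 INTRODUCTION

An agent can be uncertain about three things: how its actions will be rewarded, how they move it between states, and where it currently is. Online learning handles the first by letting an adversary choose the rewards, but it normally shows the agent its state. Automata learning handles the other two, but it needs observations that mean the same thing each time they are made. This paper treats all three together.

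Our starting point is the deterministic Markov decision process (DMDP) of Arora et al. (2012a). On round $t$, the agent is in a state $s_t\in\mathcal S$, plays an action $a_t\in\mathcal A$, receives $r_t(s_t,a_t)\in[0,1]$, and moves to $f(s_t,a_t)$. An adversary fixes the functions $r_t$ in advance. If $(s_t^\pi,a_t^\pi)$ is the trajectory of a policy $\pi:\mathcal S\to\mathcal A$, the *regret* is

$$\max_\pi\sum_{t=1}^T r_t(s_t^\pi,a_t^\pi)-\mathbb E\left[\sum_{t=1}^T r_t(s_t,a_t)\right].$$

Arora et al. give an efficient algorithm with sublinear regret, and ask whether this is still possible when the state is only partially observed. An agent that knows $f$ and $s_1$ can compute its state, so we withhold both. We call the agent *blind* if its only observations are the rewards it receives. A guarantee for a blind agent holds under every observation model, since additional observations can be ignored.

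A blind agent could run a bandit algorithm over all candidate DMDPs and policies. Its running time and its regret bound would then be exponential in $|\mathcal S|$.

Our main result is that both can be polynomial in the cover time $C$. The algorithm *Sonar* runs in polynomial time and has regret $\mathrm{poly}(C,|\mathcal A|,\log T)\,T^{14/15}$ (Theorem 7). It needs no action that resets the system, pauses it, or undoes a move. For example, $C\le|\mathcal A||\mathcal S|^3$ whenever each state has exactly $|\mathcal A|$ incoming transitions. This class includes regular undirected graphs and systems in which every action permutes the states. Systems of the latter kind never forget a past action.

The agent cannot hope to identify the DMDP, because the rewards may ignore part of the state for most of the game. Sonar therefore keeps a coarse model and occasionally runs a *probe* to refine it. There are two obstacles. First, no experiment can be repeated, since the state cannot be restored and the rewards keep changing. Second, the models from different probes must be multiplied together. Wrong factors can make the product exponentially large, and there are exponentially many subsets of factors to try.

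To overcome the first obstacle, a probe repeats one long action sequence whose length has a random prime factor. The hidden trajectory becomes periodic. By the large sieve inequality, the positions in the period then see nearly the same time averages of the reward functions, up to a short clock.

The period is unknown, however, and periodic rewards can imitate it. Each probe thus yields several candidate models, at least one of which is correct. We overcome the second obstacle by keeping only what the candidates have in common. This common part is always correct. If the clocks are removed first, it is also informative with inverse-polynomial probability. Removing the clocks requires a guess, but one guess serves all past probes at once.

### 1.1 RELATED WORK

For known DMDPs, Dekel and Hazan (2013) improved the $\tilde O(T^{3/4})$ bound of Arora et al. (2012a) to $\tilde O(T^{2/3})$, and Dekel et al. (2014) proved a matching lower bound. Chandrasekaran and Tewari (2021) and Dai et al. (2022) treat known stochastic communicating dynamics. Unknown dynamics have been studied in episodic MDPs (Jin et al., 2020; Li and Tsuchiya, 2026; Zhang, 2026). All of these algorithms observe the state.

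A blind DMDP can also be viewed as a game against a finite-state adversary. Arora et al. (2012b) bound the policy regret against adversaries that remember a bounded number of recent actions, whereas our state may depend on the entire history. Feige et al. (2014) study a hidden state with adversarial rewards and stochastic transitions. We use their lower bound in Sec. 2.1.

The closest algorithmic work is that of Ron and Rubinfeld (1997), who learn an automaton without resets in time polynomial in its cover time. Freund et al. (1995) study repeated games against such automata. In both papers, the output of a state has a fixed distribution, so the learner can choose an experiment after seeing the previous one and then compare the results. Adversarial rewards rule this out.

We borrow several tools from automata learning: observation tables (Angluin, 1981, 1987), homing sequences (Rivest and Schapire, 1993), and repeating a word until the trajectory cycles (Dean et al., 1995; Ron and Rubinfeld, 1997; Levine et al., 2025). Sec. 3 uses the layered graphs of Arora et al. (2012a) and the edge estimates of György et al. (2007). The new ingredients are the use of random prime periods in Sec. 4.2 and the method of combining unverified models in Sec. 4.3.

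## 2 PRELIMINARIES

A *word* is a finite sequence of actions. We write $xw$ for the state reached from $x$ by playing $w$. The *cover time* $C$ is the expected number of uniformly random actions needed to visit every state, maximized over the initial state. Running times count arithmetic operations on reals.

**Assumption 1.** *The transition graph is strongly connected and aperiodic. The agent is given an integer $n\ge2$ with $C\le n-1$.*

The first part is essentially the standing assumption of Arora et al. (2012a). The second implies $|\mathcal S|\le n$, and Corollary 8 removes it. Set $d=n^2\lceil 2n^3|\mathcal A|\ln(2n)\rceil$. Appendix A proves the following fact.

**Lemma 1.** *For all states $x,x'$, a uniformly random word of any fixed length at least $d$ leads from $x$ to $x'$ with probability at least $1/(2n)$.*

A *machine* is a finite deterministic automaton over $\mathcal A$ with one marked state. Whenever the agent acts, it advances the marks of all stored machines. The environment is the machine $\mathcal S$ marked at $s_t$. The *clocked environment* $\mathcal S_q=\mathcal S\times\mathbb Z_q$ has transitions $(x,i)a=(xa,i+1)$ and mark $(s_t,t\bmod q)$.

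A machine $B$ is an *image* of a machine $X$ if some map $\psi:X\to B$ sends the mark to the mark and satisfies $\psi(xa)=\psi(x)a$. The same map continues to work as time advances. We call $B$ *valid* if it is an image of $\mathcal S$, and *$q$-valid* if it is an image of $\mathcal S_q$. The one-state machine is both. A valid machine *refines* an equivalence relation $\equiv$ on $\mathcal S$ if $\psi(x)=\psi(x')$ implies $x\equiv x'$.

Time is divided into *blocks* of $L$ rounds. For a block $I$, define the phase averages

$$g_q(x,a,i)=\frac qL\sum_{t\in I,\ t\equiv i\ (\mathrm{mod}\ q)}r_t(x,a).$$

Our algorithm has an integer parameter $R\ge2$. We set $\varepsilon=1/R$ and $\delta=1/(8R^2)$, and write $\mathrm{poly}$ for any quantity bounded by a fixed polynomial in $n$, $|\mathcal A|$ and $\log R$. The relation $\equiv$ *explains* the block if

$$|g_k(x,a,i)-g_k(x',a,i)|\le\varepsilon\qquad\text{for all }x\equiv x',\ k\le n^2,\ a,\ i. \tag{1}$$

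### 2.1 COVER TIME AND DETERMINISM BOTH MATTER

The combination lock of Moore (1956) shows that the regret must depend on $C$. Take states $0,\dots,m$, two actions, and a uniformly random password of length $m$. Below state $m$, the next letter of the password advances the state and the other letter returns it to $0$. At state $m$, one action stays and the other returns to $0$. The initial state is $0$, and the reward is $1$ at state $m$ and $0$ elsewhere. Here $C\le(m+1)2^{m+1}$.

Until it is first rewarded, a blind agent acts independently of the password. It therefore reaches $m$ within $T=2^{m-1}$ rounds with probability at most $1/2$, and its regret is at least $T/2-m$. Thus regret can remain linear for order $C/\log C$ rounds.

Determinism is also essential. The hidden bandit of Feige et al. (2014) has two states, two actions, and known stochastic transitions of constant cover time. They prove that an oblivious adversary can force regret $\Omega(T/\log^{3/2}T)$ against staying in a designated state. A policy that sees the state matches this benchmark up to a constant in expectation.

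## 3 SOLUTION FOR A GIVEN LIST OF MODELS

We begin with an easier problem. Suppose that we are given $m$ machines with at most $n$ states each, and that an unknown one of them is valid. We control at most $K$ blocks, fixed in advance. Arbitrary actions may be played between these blocks.

A *route* is a tuple $(B,k,b,c)$, where $B$ is in the list, $k\le n$, $b$ is a state of $B$, and $c=c_0\cdots c_{k-1}$ satisfies $bc=b$. Its $i$-th *edge* is $(B,k,b,i,bc_0\cdots c_{i-1},c_i)$. The routes with a given $(B,k,b)$ are the paths of a layered graph. In total there are at most $\Omega=mn^2|\mathcal A|^n$ routes and at most $mn^4|\mathcal A|$ edges.

To *follow* a route in a block starting at $t_0$, let $t_1$ be the first multiple of $k$ that is at least $t_0+d$. Use dynamic programming to find a word of length $t_1-t_0$ that moves the mark of $B$ to $b$, and play it. If there is none, play arbitrarily. From round $t_1$ onward, play $c_{t\bmod k}$.

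---

**Algorithm 1:** Exploit a list of models

Set $\lambda=\sqrt{2\ln\Omega/(Kmn^5|\mathcal A|)}$ and give every route weight $1$. In each block $I$:

1. Sample a route in proportion to its weight and follow it. Let $p_e$ be the probability that the sampled route contains edge $e$.
2. For its $i$-th edge $e$, set $\xi_e=\frac1L\sum_{t\in I,\ t\equiv i\ (\mathrm{mod}\ k)}(1-r_t(s_t,a_t))$ and $\hat\xi_e=\xi_e/p_e$. Set $\hat\xi_e=0$ for edges off the route.
3. Multiply the weight of each route $\rho$ by $e^{-\lambda\hat\xi(\rho)}$, where $\hat\xi(\rho)=\sum_{e\in\rho}\hat\xi_e$.

---

The weights factor over edges, so dynamic programming implements each step in polynomial time. Set $D=d+n+n^2$.

**Theorem 2.** *Suppose that $L\ge2D$, that some machine in the list is valid and refines $\equiv$, and that $\equiv$ explains all but $u$ of the controlled blocks. Let $(x_i,c_i)_{i\in\mathbb Z_k}$ satisfy $x_ic_i=x_{i+1}$, with $k\le n$. Then, summing over the controlled rounds,*

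$$\sum_t r_t(x_{t\bmod k},c_{t\bmod k})-\mathbb E\sum_t r_t(s_t,a_t)\le L\sqrt{2Kmn^5|\mathcal A|\ln\Omega}+K(\varepsilon L+D)+uL.$$

*Proof.* Let $B$ be the valid machine, with map $\psi$, and let $\rho^\star=(B,k,\psi(x_0),c)$. Write $p(\rho)$ for the sampling distribution in a block. The standard exponential weights inequality for nonnegative losses gives

$$\sum_I\Big(\sum_\rho p(\rho)\hat\xi(\rho)-\hat\xi(\rho^\star)\Big)\le\frac{\ln\Omega}{\lambda}+\frac\lambda2\sum_I\sum_\rho p(\rho)\hat\xi(\rho)^2. \tag{2}$$

In each block, $\sum_\rho p(\rho)\hat\xi(\rho)=\sum_ep_e\hat\xi_e$ is exactly the agent's average loss. By Cauchy–Schwarz, $\sum_\rho p(\rho)\hat\xi(\rho)^2\le n\sum_ep_e\hat\xi_e^2$, which has expectation at most $mn^5|\mathcal A|$.

It remains to bound $\mathbb E\hat\xi(\rho^\star)$. Let $e$ be the $i$-th edge of $\rho^\star$. Given the past, the expectation of $\hat\xi_e$ equals the expectation of $\xi_e$ conditioned on sampling a route through $e$. Consider any such route. By Lemma 1, the required move to $\psi(x_0)$ exists. Afterwards, on every round congruent to $i$ modulo $k$, we have $a_t=c_i$ and $\psi(s_t)=\psi(x_i)$, so $s_t\equiv x_i$.

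After $n$ repetitions of the route, the true trajectory has period $jk$ for some $j\le n$. Thus, apart from the first $D$ rounds of the block, $s_t$ is constant on each residue class modulo $jk$. In an explained block, apply (1) to the $j$ classes that lie inside the class $i$ modulo $k$. This gives

$$L\xi_e\le\sum_{t\in I,\ t\equiv i\ (\mathrm{mod}\ k)}(1-r_t(x_i,c_i))+\frac{\varepsilon L}{k}+D_i,$$

where $D_i$ counts the rounds of class $i$ among the first $D$. Summing over $i$ shows that $L\,\mathbb E\hat\xi(\rho^\star)$ exceeds the loss of the cycle by at most $\varepsilon L+D$.

In any block, $L\xi_e$ is at most the number of rounds of class $i$, so $\mathbb E\hat\xi(\rho^\star)\le1$. Substituting these bounds into (2) proves the theorem. $\square$

## 4 PROBING THE HIDDEN DYNAMICS

We now construct the list of models. We first design an experiment for exact, time-invariant labels. We then obtain such labels from adversarial rewards, and finally combine the results of different probes.

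### 4.1 LEARNING FROM EXACT LABELS

Throughout, $q\le n^3$, so $|\mathcal S_q|\le n^4$. A *labeling* $\gamma$ assigns a label to each state-action pair of $\mathcal S_q$. For a word $v=v^-a$ with last action $a$, put $\gamma(y,v)=\gamma(yv^-,a)$. The word *distinguishes* $y$ from $y'$ if $\gamma(y,v)\ne\gamma(y',v)$.

The experiment must be chosen in advance, and the labeling will differ in the next probe. We therefore measure progress without reference to labels. Say that $v=v^-a$ *links* the pair $(y,y')$ to the triple $(yv^-,y'v^-,a)$. A *link* consists of $q$, the pair and the triple. There are at most $\Lambda=n^{19}|\mathcal A|$ links.

The agent keeps a set $V$ of nonempty words that contains every single action. A link is *new* if no word of $V$ has it. If a word distinguishes two states that no word of $V$ distinguishes, then it has a new link. The set will always have at most $|\mathcal A|+nR$ words, each of length at most $1+R(d+n^3)$.

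A *scatter word* has a uniformly random length in $\{d,\dots,d+n^3-1\}$ and uniformly random letters. By Lemma 1, it leads from any given state of $\mathcal S_q$ to any given target with probability at least $1/(2n^4)$. The *experiment* is the word $Z$ built as follows.

- Draw a list $U$ of $m_1$ independent scatter words. The *tests* are the words $uv$ and $uav$, for $u\in U$, $a\in\mathcal A$ and $v\in V$.
- Draw $J$ uniformly from $\{1,\dots,4\Lambda|V|\}$. Set $h=v_1\cdots v_J$, where the $v_i$ are independent and uniform in $V$.
- For each test $w$, append to $Z$ a total of $m_2$ *segments* $zhw$, each with a fresh scatter word $z$.

The *read positions* of a segment are the last letters of $v_1,\dots,v_J$ and of $w$. The first $J$ labels read form its *signature*, and the last is its *result*.

We need two properties of $Z$. Each must hold for all $q\le n^3$ and all $y,y'\in\mathcal S_q$, and neither involves a labeling.

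- **Covering.** Some $u\in U$ satisfies $yu=y'$. Also, when $Z$ is played from $y$, every test has a segment whose copy of $h$ starts at $y'$.
- **Homing.** If a word of $V$ links $(yh,y'h)$ to a triple, then some $v_i$ with $i\le J$ links $(yv_1\cdots v_{i-1},\,y'v_1\cdots v_{i-1})$ to that triple.

**Lemma 3.** *For suitable $m_1,m_2=\mathrm{poly}$, the experiment is covering with probability at least $1-\delta$ and homing with probability at least $3/4$.*

*Proof.* For fixed $q,y,y'$, the first covering condition fails with probability at most $e^{-m_1/(2n^4)}$. For a fixed test, the second fails with probability at most $e^{-m_2/(2n^4)}$, because each segment uses a fresh scatter word. There are at most $m_1(1+|\mathcal A|)|V|$ tests, so a union bound proves the first claim.

Next fix $q$, a pair and a triple, and extend $v_1,v_2,\dots$ to an infinite independent sequence. Call an index $i$ *exposed* if some word of $V$ links the pair reached after $v_1\cdots v_i$ to the triple, but none of $v_1,\dots,v_i$ linked the then-current pair to it.

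After an exposed index, the next word makes this link with conditional probability at least $1/|V|$. Once that happens, no later index is exposed. The expected number of exposed indices is therefore at most $|V|$, and $J$ is exposed with probability at most $1/(4\Lambda)$. A union bound over links proves the second claim. $\square$

With these choices, $Z$ has at most $H=\mathrm{poly}\cdot R^2$ read positions and length at most $\mathrm{poly}\cdot R^3$.

The procedure **Infer** takes the labels at the read positions. Call a segment *matching* if it has the same signature as the first segment.

1. If some test has no matching segment, give up. If two matching segments of the same test $w$ have different results, return the word $w$.
2. Otherwise, let $F(w)$ be their common result, and put $\mathrm{row}(u)=(F(uv))_{v\in V}$ for $u\in U\cup U\mathcal A$. If $u,u'\in U$ have equal rows but $F(uav)\ne F(u'av)$ for some $a\in\mathcal A$ and $v\in V$, return the word $av$.
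3. Otherwise, return the machine with states $\{\mathrm{row}(u):u\in U\}$ and transitions $\mathrm{row}(u)a=\mathrm{row}(ua)$. Give up if a transition leaves this set. The test in the first segment begins with some $u\in U$. Mark $\mathrm{row}(u)$ at the moment that this $u$ ends, and advance the mark through all later actions.

**Lemma 4.** *Suppose that a covering experiment is played from any state of $\mathcal S_q$ and read under any labeling $\gamma$. Then Infer does not give up. If it returns a machine, that machine is $q$-valid, and its map satisfies*

$$\psi(y)=\psi(y')\ \Longrightarrow\ \gamma(y,a)=\gamma(y',a)\quad\text{for all }a.$$

*If it returns a word and the experiment is homing, that word has a new link.*

*Proof.* Let the first copy of $h$ start at $y_0$. By covering, every test $w$ has a segment whose copy of $h$ starts at $y_0$. This segment is matching, and its result is $\gamma(y_0h,w)$.

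Suppose that step 1 returns $w$, and let the two segments start $h$ at $y$ and $y'$. Then $w$ distinguishes $yh$ from $y'h$. If a word of $V$ also did, homing would force the two signatures to differ. So, under homing, $w$ has a new link.

Otherwise $F(w)=\gamma(y_0h,w)$ for all tests. Define $\psi(y)=(\gamma(y,v))_{v\in V}$, so that $\mathrm{row}(u)=\psi(y_0hu)$. If step 2 returns $av$, this word distinguishes $y_0hu$ from $y_0hu'$ while no word of $V$ does. It therefore has a new link.

Finally, suppose that step 3 is reached. By covering, every state is of the form $y=y_0hu$ with $u\in U$. Hence the set of rows is closed under the transitions, which are well defined by step 2. We have $\psi(ya)=\mathrm{row}(ua)=\psi(y)a$, and the mark is correct by construction. The displayed implication holds because $\mathcal A\subseteq V$. $\square$

### 4.2 EXACT LABELS FROM ADVERSARIAL REWARDS

We use the large sieve inequality (Montgomery and Vaughan, 1973) in the following form. For real numbers $b_1,\dots,b_M$ and $X\ge2$,

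$$\sum_{\text{primes }P\le X}\ \frac1P\sum_{\nu=0}^{P-1}\Big(P\sum_{l\equiv\nu\ (\mathrm{mod}\ P)}b_l-\sum_lb_l\Big)^2\le(M+X^2)\sum_lb_l^2. \tag{3}$$

This is the analytic large sieve for the $X^{-2}$-separated points $a/P$, with $0<a<P$, combined with Parseval's identity modulo $P$.

Set $\eta=\varepsilon/(4n^5|\mathcal A|)$, and let $N_Q$ be the number of primes in $(Q,2Q]$. Choose an integer $Q\ge R^6$ such that $Q\ge|Z|+d$ for every possible experiment and

$$\frac{2(n+1)}Q\le\frac\eta2,\qquad\frac{48n^5|\mathcal A|H}{\eta^2N_Q}\le\delta. \tag{4}$$

Chebyshev's bound shows that $N_Q$ is at least a constant times $Q/\ln Q$, so $Q=\mathrm{poly}\cdot R^6$ suffices. We now fix the block length:

$$L=n^3Q^2=\mathrm{poly}\cdot R^{12}.$$

---

**Algorithm 2:** Probe a block $I$

1. Draw an experiment $Z$. Independently, draw $k$ uniformly from $\{1,\dots,n^2\}$, a uniformly random prime $P\in(Q,2Q]$, and a delay $\sigma$ uniformly from $\{0,\dots,P-1\}$.
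2. Append uniformly random letters to $Z$ to obtain a word $W$ of length $kP$.
3. Play a fixed action $\sigma$ times, and then repeat $W$ until the block ends. Let $t^\star$ be the first round of repetition $n+1$.
4. For each $j=1,\dots,n$, set $q=jk$ and do the following.
   - For each read position $i$, counted from $0$, compute
   $$Y_{j,i}=\frac{qP}L\sum_{t\in I,\ t\ge t^\star,\ t\equiv t^\star+i\ (\mathrm{mod}\ qP)}r_t(s_t,a_t).$$
   - Join two read positions if their values differ by at most $2\eta$. Label each position by its connected component, and run Infer.
   - Let $B_j$ be the returned machine, or the one-state machine if no machine is returned.
5. Add all returned words to $V$, and store $(k,B_1,\dots,B_n)$.

---

A probe adds at most $n$ words and increases the maximum word length by at most $d+n^3$. The promised bounds on $V$ therefore hold through $R$ probes.

Call $j$ *correct* if $s_{t^\star}W^j=s_{t^\star}$. Some $j\le n$ is always correct, because $n$ iterations of a map on $\mathcal S$ reach a cycle. Call the probe *lucky* if $W$ fixes the state at which its first repetition starts. In a lucky probe, every $j$ is correct.

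Call the probe *sound* if $Z$ is covering and, for all $j\le n$, all read positions $i$ and all $(x,a)$,

$$|g_{jkP}(x,a,t^\star+i)-g_{jk}(x,a,t^\star+i)|\le\eta/2. \tag{5}$$

**Lemma 5.** *Condition on the past and on $k$.*

*(a) The probe is sound with probability at least $1-2\delta$. With probability at least $1/(4n)$, it is sound and lucky and its experiment is homing.*

*(b) If the probe is sound and $j$ is correct, then Infer does not give up for $j$, and $B_j$ is $jk$-valid. If Infer returns a word and the experiment is homing, that word has a new link. If Infer returns a machine, its map $\psi_j$ satisfies*

$$\psi_j(x,i)=\psi_j(x',i)\ \Longrightarrow\ |g_{jk}(x,a,i)-g_{jk}(x',a,i)|\le\varepsilon/n\quad\text{for all }a. \tag{6}$$

*Proof.* (a) Condition also on $Z$. Fix $j$, a read position $i$, a pair $(x,a)$, and a residue class modulo $q=jk$. Let $b_1,\dots,b_M$ be the rewards $r_t(x,a)$ on that class within $I$, in order. Then $M\le2L/q$.

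Since $P>Q\ge d>n^3$, the prime $P$ does not divide $q$. The residues of $t$ modulo $P$ therefore correspond bijectively to the residues of the index $l$. Moreover, given $P$, the delay makes $t^\star+i$ uniform modulo $P$. Let $\nu$ be the corresponding residue of $l$, and put

$$\Delta=\frac qL\Big(P\sum_{l\equiv\nu\ (\mathrm{mod}\ P)}b_l-\sum_lb_l\Big).$$

By (3),

$$\mathbb E\Delta^2\le\frac{q^2}{L^2}\cdot\frac{(M+4Q^2)M}{N_Q}\le\frac{12}{N_Q}.$$

The difference in (5) equals $\Delta$ when the fixed class is that of $t^\star+i$ modulo $q$. There are at most $n^5|\mathcal A|H$ choices of $j,i,x,a$ and the class. Markov's inequality and (4) show that (5) fails with probability at most $\delta$. Together with Lemma 3, this proves the first claim.

Soundness and homing depend only on $(k,Z,P,\sigma)$, and they hold together with probability at least $1/2$. Given these variables, the random suffix of $W$ has length at least $d$. By Lemma 1, the probe is then lucky with probability at least $1/(2n)$.

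(b) If $j$ is correct, all terms in $Y_{j,i}$ come from the same state-action pair. Compared with the full phase average $g_{qP}$, at most $n+1$ terms are missing, namely those before $t^\star$. They contribute at most $(n+1)qP/L\le\eta/2$. Thus $Y_{j,i}$ is within $\eta$ of the *true value*

$$g_q(s_{t^\star+i},a_{t^\star+i},t^\star+i).$$

This value depends only on the state-action pair of $\mathcal S_q$ at position $i$. Positions with equal true values are joined, so the labels come from a labeling $\gamma$ of $\mathcal S_q$. Every state-action pair occurs at a read position, by covering applied to the tests $ua$.

The true values of joined positions differ by at most $4\eta$, and there are at most $n^4|\mathcal A|$ distinct true values. Positions with the same label therefore have true values within $4\eta n^4|\mathcal A|=\varepsilon/n$. Lemma 4 now gives all the claims. Although $\gamma$ and $s_{t^\star}$ depend on $Z$, that lemma applies because it holds for every labeling and every starting state. $\square$

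### 4.3 COMBINING THE PROBES

The agent knows neither which $j$ was correct nor which probes were lucky. It builds a machine $M(\alpha)$ from all stored probes and a single word $\alpha$. The length $\ell$ of $\alpha$ is the smallest prime that is at least $d$, so it is coprime to every $q\le n^3$. Let $t$ be the current round. The construction has three steps.

**Remove the clocks.** Consider a stored machine $B_j$, with $q=jk$ and current mark $b$. For each $i\in\mathbb Z_q$, choose $e_i\in\{0,\dots,q-1\}$ with $t+e_i\ell\equiv i\pmod q$. The machine $B_j^\alpha$ consists of the tuples reachable from the mark $(b\alpha^{e_i})_{i\in\mathbb Z_q}$ under the transitions

$$(b_i)_{i\in\mathbb Z_q}\,a=(b_{i-1}a)_{i\in\mathbb Z_q}.$$

**Take the common part.** For each probe, form the disjoint union of $B_1^\alpha,\dots,B_n^\alpha$. Find the smallest equivalence relation that identifies the marks and is preserved by every action. Its classes form the *meet* of the probe. It is computed by repeated merging, as in Hopcroft and Karp (1971).

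**Multiply.** Let $M(\alpha)$ be the reachable part of the product of the meets of all past probes. The empty product is the one-state machine.

In the first and third steps, we stop the search as soon as more than $n$ states are found, and use the one-state machine instead. The whole construction thus takes polynomial time.

For the analysis, call a probe *successful* if it is sound and lucky and Infer returned a machine for every $j$. For such a probe, write $x\sim_jx'$ if $\psi_j(x,i)=\psi_j(x',i)$ for all $i$. Let $\approx$ be the transitive closure of the union of these $n$ relations.

Each value of $g_k$ is the average of $j$ values of $g_{jk}$, and any two $\approx$-equivalent states are connected by a chain of fewer than $n$ steps. Hence (6) implies that, on the probed block,

$$x\approx x'\ \Longrightarrow\ |g_k(x,a,i)-g_k(x',a,i)|\le\varepsilon\quad\text{for all }a,i. \tag{7}$$

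From now on, $\equiv$ denotes the intersection of the relations $\approx$ of all successful probes so far. Initially all states are equivalent. This relation does not depend on $\alpha$, and it can only become finer over time.

**Lemma 6.** *If all past probes are sound and $s_t\alpha=s_t$, then $M(\alpha)$ is valid and refines $\equiv$.*

*Proof.* Suppose that $B_j$ is $q$-valid, with map $\psi_j$, and define $\Psi_j(x)=(\psi_j(x,i))_{i\in\mathbb Z_q}$. Since $\alpha$ fixes $s_t$,

$$b\alpha^{e_i}=\psi_j(s_t,t+e_i\ell)=\psi_j(s_t,i).$$

The mark of $B_j^\alpha$ is therefore $\Psi_j(s_t)$. Also,

$$\Psi_j(x)a=(\psi_j(x,i-1)a)_i=(\psi_j(xa,i))_i=\Psi_j(xa).$$

The reachable tuples are thus exactly the values of $\Psi_j$. There are at most $n$ of them, and $B_j^\alpha$ is valid.

Every sound probe has a correct $j$, for which $B_j^\alpha$ is valid by Lemma 5. The meet is an image of each of the $n$ machines, so it is valid regardless of the others. The product of the meets is then valid and has at most $n$ reachable states.

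Now consider a successful probe. All of its machines $B_j^\alpha$ are valid. Send the state $\Psi_j(x)$ of their disjoint union to the $\approx$-class of $x$. This is well defined, because $\Psi_j(x)=\Psi_j(x')$ means $x\sim_jx'$.

Actions preserve each $\sim_j$, and hence they preserve $\approx$. So being sent to the same class is an equivalence relation that identifies the marks and is preserved by actions. It contains the smallest such relation. Consequently, the meet identifies $x$ and $x'$ only if $x\approx x'$. Since this holds for every successful probe, the product refines $\equiv$. $\square$

## 5 SOLUTION TO THE GENERAL PROBLEM

Sonar divides time into $R$ epochs of $K=R^2$ blocks. It probes one random block in each epoch. In the other blocks, it exploits the models that were available when the epoch began.

---

**Algorithm 3:** Sonar

**Input:** $\mathcal A$, $n$, and a horizon $T\ge2$.

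Set $R=\lceil T^{1/15}\rceil$, $K=R^2$, $m=\lceil2n\ln R\rceil$ and $V=\mathcal A$. In each epoch:

1. Draw independent uniformly random words $\alpha_1,\dots,\alpha_m$ of length $\ell$, and build $M(\alpha_1),\dots,M(\alpha_m)$.
2. Choose one of the $K$ blocks uniformly at random. Run Algorithm 2 in that block.
3. In the other blocks, run a fresh copy of Algorithm 1 with the list from step 1.

Stop after $T$ rounds.

---

**Theorem 7.** *Under Assumption 1, Sonar is a blind algorithm that runs in time polynomial in $n$, $|\mathcal A|$ and $T$. For every initial state and every reward sequence fixed in advance, its regret is at most*

$$\mathrm{poly}(n,|\mathcal A|,\log T)\cdot T^{14/15}.$$

*Proof.* All words, lists and machines have polynomial size, and each operation on them takes polynomial time. For the regret analysis, note that $RKL\ge R^{15}\ge T$. We extend the rewards by zeros and let all $R$ epochs finish. This does not change the regret.

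We first bound the number of unexplained blocks. Let $\theta_e$ be the fraction of blocks in epoch $e$ that are not explained by $\equiv$, taken at the start of that epoch. The rewards are fixed in advance, so these blocks are determined before the probe is placed. The probe falls in one of them with conditional probability $\theta_e$.

In that case, some $k\le n^2$ and some pair $x\equiv x'$ violate (1). The probe selects this $k$ with probability $1/n^2$. By Lemma 5, with further probability at least $1/(4n)$, it is sound and lucky and its experiment is homing. Then one of two things happens:

- Infer returns a word for some $j$, and $V$ gains a new link.
- The probe is successful. By (7), it separates $x$ from $x'$, so $\equiv$ becomes strictly finer.

The first event can occur at most $\Lambda$ times, and the second at most $n$ times. Therefore

$$\mathbb E\sum_{e=1}^R\theta_e\le4n^3(\Lambda+n)=\mathrm{poly}. \tag{8}$$

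Call an epoch *good* if all earlier probes are sound and some $\alpha_i$ fixes the state at the start of the epoch. By Lemmas 1 and 5, an epoch fails to be good with probability at most

$$2\delta R+(1-1/(2n))^m\le2/R.$$

Such failures contribute at most $2KL/R=2RL$ per epoch to the expected regret.

Fix a policy $\pi$. After at most $n$ rounds, its trajectory follows a cycle of length at most $n$, so it suffices to compete with that cycle at an additional cost of $n$.

Condition on the history through step 1 of a good epoch, and on the position of its probe. By Lemma 6, the list contains a valid machine that refines $\equiv$. This machine remains valid during the probe, because its mark is advanced with every action. Theorem 2 therefore applies to the other blocks, and the probe itself costs at most $L$. Since $L\ge RD$, the conditional expected regret in the epoch is at most

$$L+\mathrm{poly}\cdot L\sqrt K+K(\varepsilon L+D)+\theta_eKL\ \le\ \mathrm{poly}\cdot RL+\theta_eR^2L.$$

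Summing over the epochs and using (8) bounds the regret by $\mathrm{poly}\cdot R^2L=\mathrm{poly}\cdot R^{14}$. Finally, $R\le2T^{1/15}$. $\square$

The bound on the cover time need not be given to the agent.

**Corollary 8.** *There is a blind algorithm that knows only $\mathcal A$ and $T$, runs in time polynomial in $|\mathcal A|$ and $T$, and has regret at most*

$$\mathrm{poly}(|\mathcal A|,\log T)\cdot T^{29/30}+\mathrm{poly}(C)$$

*on every strongly connected aperiodic DMDP.*

*Proof.* Let $\kappa\ge1$ bound the degree in $n$ of the polynomial in Theorem 7. Run Sonar with $n=\lceil T^{1/(30\kappa)}\rceil+1$. If $C\le n-1$, the theorem gives the first term. Otherwise, the regret is at most $T\le C^{30\kappa}$. $\square$

## 6 DISCUSSION

In a deterministic system, efficient no-regret learning with adversarial rewards requires neither observations of the state nor knowledge of the dynamics. It is enough that random play covers the states in polynomial time. This answers the partial observability question of Arora et al. (2012a), even when nothing but the rewards is observed. The proof also allows the comparator to use a different cycle in each epoch.

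We do not claim that the exponent $14/15$ is optimal. The lower bound of Dekel et al. (2014) shows that it cannot go below $2/3$. Most of the gap comes from the length of a probe, which must make all of its labels accurate at once. Can a polynomial-time blind algorithm attain the exponent $2/3$ with polynomial dependence on the cover time?

A second question concerns agents that do receive some observations. An agent that sees its state can explore a DMDP in time polynomial in $|\mathcal S|$ and $|\mathcal A|$, however large $C$ is. Which quantity should replace the cover time between these two extremes?

## References

D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51(1):76–87, 1981.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

R. Arora, O. Dekel, and A. Tewari. Deterministic MDPs with adversarial rewards and bandit feedback. In *UAI*, 2012a.

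R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012b.

G. Chandrasekaran and A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.

Y. Dai, H. Luo, and L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *NeurIPS*, 2022.

T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

O. Dekel and E. Hazan. Better rates for any adversarial deterministic MDP. In *ICML*, 2013.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. In *FOCS*, 2014.

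Y. Freund, M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, and R. E. Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *FOCS*, 1995.

A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *Journal of Machine Learning Research*, 8:2369–2403, 2007.

J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition. In *ICML*, 2020.

A. Levine, P. Stone, and A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. In *ICLR*, 2025.

M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika*, 20:119–134, 1973.

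E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.

D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27(1):69–96, 1997.

H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Mathematische Zeitschrift*, 52:642–648, 1950.

M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A FROM COVER TIME TO WORDS OF EXACT LENGTH

*Proof of Lemma 1.* Let $\Gamma$ be the transition matrix of uniformly random play, and let $\mu$ be its stationary distribution. Expected return times are at most $C+1\le n$, so $\mu(x)\ge1/n$. Every edge $x\to y$ therefore satisfies $\mu(x)\Gamma(x,y)\ge1/(n|\mathcal A|)$.

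Let $\|\cdot\|$ be the norm of $L^2(\mu)$. Take a function $\phi$ with mean zero, and put $\phi_i=\Gamma^i\phi$. Then

$$\|\phi_i\|^2-\|\phi_{i+1}\|^2=\sum_{x,y}\mu(x)\Gamma(x,y)\big(\phi_i(y)-\phi_{i+1}(x)\big)^2.$$

In a strongly connected aperiodic graph on at most $n$ vertices, any two vertices are joined by walks of every length at least $(n-1)^2+1$ (Wielandt, 1950). Telescoping along a walk of length $n^2$ from $x$ to $y$ and applying Cauchy–Schwarz gives

$$\big(\phi(y)-\phi_{n^2}(x)\big)^2\le n^3|\mathcal A|\big(\|\phi\|^2-\|\phi_{n^2}\|^2\big).$$

Fix $x$ and average over $y\sim\mu$. The left side becomes at least $\|\phi\|^2$, so

$$\|\Gamma^{n^2}\phi\|^2\le\Big(1-\frac1{n^3|\mathcal A|}\Big)\|\phi\|^2.$$

By the choice of $d$, iteration gives $\|\Gamma^d\phi\|\le\|\phi\|/(2n)$. Applying this to $\phi=\mathbf 1_y-\mu(y)$ yields

$$|\Gamma^d(x,y)-\mu(y)|\le\frac1{2n}\sqrt{\frac{\mu(y)}{\mu(x)}}\le\frac{\mu(y)}2.$$

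Hence $\Gamma^d(x,y)\ge1/(2n)$. For a longer word, condition on all but its last $d$ letters. $\square$
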